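\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb R}
\def\E{\mathbb E}
\def\N{\mathcal N}
\def\C{\mathcal C}
\def\nul{\varnothing}

\begin{document}
\title{Finding a Gaussian Cluster Submerged in a Uniform Background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixtures with a uniform background describe data in which most observations belong to no cluster. The guarantees of Liu and Barbu for this model require that no background point falls near a cluster. We study the opposite case, a $d$-dimensional cluster so rare that its points cannot be reliably labeled even when its center is known. The center can still be found, and we determine the necessary sample size $n^*$ up to a factor $1+o(1)$. Below $n^*$ the cluster is undetectable. Above it, minimizing a robust loss over a grid locates the center. We also determine, up to factors polynomial in $d$, the tradeoff between the sample size $n$ and the number of statistical queries. Near $n^*$ the number of queries must be $n^{\Theta(\log\log n)}$, and a polynomial number suffices exactly when $n\ge (n^*)^{1+\Omega(1)}$. At the onset of submersion, a cluster with of order $\sqrt{\log n}\,\log\log n$ points can be found, while polynomially many queries require a cluster with $n^{\Omega(1)}$ points.
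\end{abstract}

\section{Introduction}

Gaussian mixtures are the standard model for clustered data, but in many applications the clustered observations are a small minority. In object detection, for example, nearly all image patches show no object. Liu and Barbu \cite{LB} describe such data by a Gaussian mixture model with uniform background (GMMUB). The \emph{positives} come from isotropic Gaussians in $\RR^d$, and the \emph{negatives} are uniform in a ball of radius $D\sqrt d$. Their algorithm, CRLM, minimizes a truncated quadratic loss over the $n$ data points and then takes one mean shift step.

Their analysis needs a region free of negatives around each cluster, and they remark that the guarantee deteriorates as the ball fills up. Suppose instead that the cluster is \emph{submerged}: a fixed fraction of the positives, possibly almost all, fall where the negatives have the higher density. Then no sample size makes the labels recoverable. Can the cluster still be found? How many positives does that take, and at how many candidate centers must a loss be evaluated?

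We answer these questions for one cluster of unit variance and known weight $\pi_1$, as $d\to\infty$. Submersion begins at $\pi_1\approx D^{-d}$, so the relevant sample sizes have $\log n=\Theta(d)$. Our contributions are as follows.
\begin{itemize}
\item We give one formula for the critical sample size $n^*$, valid throughout the submerged regime (Theorem~\ref{thm:stat}). With $(1-\epsilon)n^*$ observations no test or estimator beats the trivial one. With $(1+\epsilon)n^*$ observations a smoothed version of the CRLM loss locates the center.
\item We evaluate the threshold, with its constant, in three phases (Corollary~\ref{cor:phases}). For $\pi_1=D^{-d}$ the critical number of positives is $(\frac12+o(1))\sqrt{\pi d}\,\log d$. In the deepest phase the error drops from order $\sqrt d$ to $o(1)$ at $n^*$, although the Bayes classifier labels every observation as negative.
\item We find the tradeoff between sample size and number of statistical queries (Theorem~\ref{thm:sq}). It is attained by scanning a covering of the possible centers and taking one corrected mean shift step.
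\item Near $n^*$, no statistical query algorithm improves on the exponent of exhaustive search (Theorem~\ref{thm:near}). This remains true if the algorithm is given some true positives to start from.
\end{itemize}

\section{Related Work}

A uniform noise component in model-based clustering goes back at least to Banfield and Raftery \cite{BR}. The closest work is \cite{LB}, whose probability bound is informative only if $n<(D/4)^d$ and there are at least of order $\sqrt{n\log n}$ positives. Zhou, Gallivan and Barbu \cite{ZGB} give a faster variant, SCRLM, for a Gaussian background. Both papers recover all labels, so neither covers a submerged cluster. List-decodable estimation \cite{CSV,DKS18,Dm} allows an arbitrary background. It returns $O(1/\pi_1)$ candidates, and its optimal error $\sqrt{\log(1/\pi_1)}$ is of order $\sqrt d$ here. Table~\ref{tab} summarizes these guarantees.

If the center were known, detection would be a sparse mixture problem \cite{Ing,DJ,CW}. The exponential order of $n^*$, including its change of phase, is of the kind familiar from that theory. The polynomial factors and the constant depend on the cost of searching for the center. That cost is well understood for scan statistics in fixed dimension \cite{Wal,ACD}. In our problem the resolution of the search itself changes with the dimension and the phase.

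All-or-nothing transitions are known for sparse regression \cite{RXZ} and for Gaussian additive models with discrete priors \cite{NZ}. We use the truncated second moment method of those papers and of \cite{BMVVX}, here for a point process with a continuous parameter.

Statistical queries were introduced by Kearns \cite{Kearns}. The oracle we use, and the method of bounding it by average correlations, are due to Feldman et al.\ \cite{FGRVX}. Computational barriers for other Gaussian mixture problems appear in \cite{DKS17,FLWY,CV}. They rest on matched moments, sparsity or a large number of components, none of which is present here. Our tight tradeoff comes from Riesz's rearrangement inequality, which shows that counting points in a ball is essentially the best query.

\begin{table}[t]
\centering\small
\caption{Guarantees for a Gaussian cluster among outliers.}\label{tab}
\begin{tabular}{l|llll}
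\hline
Method & Background & Requirement & Output & Submerged\\
\hline
CRLM \cite{LB} & uniform & $n<(D/4)^d$ & all labels & no\\
SCRLM \cite{ZGB} & Gaussian & $d>256\log n$ & all labels & no\\
List decoding \cite{DKS18} & arbitrary & $n\ge\mathrm{poly}(d/\pi_1)$ & list, error $O(\sqrt d)$ & yes\\
Algorithm \ref{alg:grid} & uniform & $n\ge(1+\epsilon)n^*$ & center & yes\\
Algorithm \ref{alg:shift}, poly.\ time & uniform & $n\ge(n^*)^{1+\epsilon}$ & center & yes\\
\hline
\end{tabular}
\end{table}

\section{Formulation and Algorithms}

Let $B_b\subset\RR^d$ be the ball of radius $b$ about the origin, and write $|\cdot|$ for volume. Put $W=B_{D\sqrt d}$ and $\C=B_{\tau\sqrt d}$. We observe $n$ independent points from
\[
P_\mu=(1-\pi_1)\,\mathrm{Unif}(W)+\pi_1\,\N(\mu,I_d),
\]
where only $\mu\in\C$ is unknown. Pure background is $P_\nul=\mathrm{Unif}(W)$. Let $\phi$ be the density of $Z\sim\N(0,I_d)$.

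\subsection{The Robust Loss Function}

The odds that an observation at $\mu+x\in W$ is positive are
\[
r(x)=\frac{\pi_1|W|}{1-\pi_1}\,\phi(x)=\exp\Big(\frac{sd-\|x\|^2}{2}\Big).
\]
The second equality defines $s\in\RR$. By Stirling's formula,
\begin{equation}\label{eq:weight}
\frac{\pi_1}{1-\pi_1}\sim\sqrt{\pi d}\;D^{-d}e^{(s-1)d/2}.
\end{equation}
Let $h(x)=(1+x)\log(1+x)-x$ and $Y=\log r(Z)$, and define
\begin{equation}\label{eq:thr}
I=\E\frac{h(e^Y)}{e^Y},\quad J=\E\frac{e^Y}{1+e^Y},\quad w=\frac IJ,\quad
H=\frac d2\log\frac dw,\quad m^*=\frac HI,\quad n^*=\frac{m^*}{\pi_1}.
\end{equation}
Here $I$ is the information per positive. The data will turn out to resolve the center at scale about $\sqrt w$, and $H$ is, to first order, the metric entropy of $\C$ at that scale. The critical number of positives $m^*$ depends only on $s$ and $d$.

Our loss is
\[
\ell(x)=-\log(1+g(x)),\qquad g=\min(r,e^t),\qquad t=w\log^2d .
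\]
Where $r\le e^t$, it is within $\log2$ of $\frac d2\min(\|x\|^2/d-s,0)$, which is a multiple of the loss of \cite{LB} with their constant $G$ set to $s$.

\subsection{Finding the Cluster by Loss Minimization on a Grid}

Put $\delta=\sqrt{w/\log d}$, $\C^+=B_{(\tau+1/2)\sqrt d}$ and $\Gamma=\C^+\cap(2\delta/\sqrt d)\,\mathbb Z^d$. Algorithm~\ref{alg:grid} searches $\Gamma$ in place of the data points.

\begin{algorithm}[htb]
\caption{\bf Robust Loss Minimization on a Grid}\label{alg:grid}
\begin{algorithmic}
\STATE {\bfseries Input:} observations $x_1,\dots,x_n$ and $\epsilon\in(0,1)$.
\STATE Draw $N\sim\mathrm{Poisson}((1+\epsilon/2)n^*)$.
\STATE {\bfseries Output:} a minimizer $\hat\mu$ of $\sum_{i\le\min(N,n)}\ell(x_i-\nu)$ over $\nu\in\Gamma$.
\end{algorithmic}
\end{algorithm}

\subsection{Finding the Cluster by a Coarse Scan and One Mean Shift Step}

With more data a coarser search is enough. Let $m=\pi_1n$ and
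\[
p(a,b)=\Pr(\|Z+ae_1\|\le b),\qquad \Lambda(b)=(2\pi)^{-d/2}e^{-sd/2}|B_b| .
\]
A ball of radius $b$ inside $W$, centered at distance $a$ from $\mu$, contains on average $mp(a,b)$ positives and $m\Lambda(b)$ negatives. The positives are visible when $mp(a,b)$ exceeds both $1$ and $\sqrt{m\Lambda(b)}$. So the cluster size needed at resolution $a$ should be
\begin{equation}\label{eq:ma}
m_a=\inf_{b>0}\max\Big\{\frac1{p(a,b)},\ \frac{\Lambda(b)}{p(a,b)^2}\Big\}.
\end{equation}
In Algorithm~\ref{alg:shift}, $\mathrm{avg}$ is a sample average or an oracle's approximation of the mean. The usual mean shift step divides by the number of points in the ball. We divide by a different quantity, which Stein's identity \cite{Stein} makes exact at the population level.

\begin{algorithm}[htb]
\caption{\bf Coarse Scan and Corrected Mean Shift}\label{alg:shift}
\begin{algorithmic}
\STATE {\bfseries Input:} $a>0$ and a finite $\Gamma_a\subset\C$ within distance $a$ of every point of $\C$.
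\STATE Let $b_0$ minimize the maximum in \eqref{eq:ma} over $[\sqrt{d/2},3\sqrt d]$.
\STATE Put $b=\sqrt{b_0^2+2}$ and $u(x)=\big(1-e^{(\|x\|^2-b^2)/2}\big)_+$.
\STATE Find $\hat\nu\in\Gamma_a$ maximizing $A(\nu)=\mathrm{avg}[u(x-\nu)]-(1-\pi_1)|W|^{-1}\int u$.
\STATE {\bfseries Output:} $\hat\mu=\hat\nu+\mathrm{avg}\big[(x-\hat\nu)\mathbf 1\{\|x-\hat\nu\|\le b\}\big]/A(\hat\nu)$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Notations}
\begin{itemize}
\item $m=\pi_1n$ is the expected number of positives and $\lambda=(1-\pi_1)n/|W|$ is the intensity of the negatives. Thus $\lambda r=m\phi$ and $\lambda|B_b|=m\Lambda(b)$.
\item $K=mI=\lambda\int h(r)$ and $M=mJ=\lambda\int r^2/(1+r)$. Thus $K=wM=Hn/n^*$.
\item $\psi=\log(1+g)$. A subscript translates a function, as in $g_\nu(x)=g(x-\nu)$.
\item $\chi(\mu,\nu)=\lambda\int g_\mu g_\nu$.
\item $\Pi$ is the uniform distribution on $\C$, and TV is total variation distance.
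\item $Q_\nul$ and $Q_\mu$ are the laws of the Poisson processes on $W$ with intensities $\lambda$ and $\lambda(1+g_\mu)$, and $\bar Q=\int Q_\mu\,d\Pi$. Expectations are $\E_\nul$ and $\E_\mu$.
\item $S(\nu)=\sum_i\psi_\nu(x_i)-\lambda\int_Wg_\nu=\log(dQ_\nu/dQ_\nul)$.
\end{itemize}
Limits are as $d\to\infty$ and are uniform over $\mu\in\C$. Inequalities are asserted for large $d$. The positive constants $c,C$ do not depend on $d$.

\subsection{Assumptions}
The following are assumed throughout.

\medskip\noindent{\bf B1: Submerged cluster.} $s\le1+C_0/\sqrt d$ for a constant $C_0\ge0$.

\medskip\noindent{\bf B2: Large $D$.} $\tau\ge1$ and $D\ge\tau+4$ are fixed, and $\max(m,2m^*)\le e^{(D-\tau-2)^2d/2}$.

\medskip
B1 says that the Bayes classifier, which knows $\mu$, misses a nonvanishing fraction of the positives. By \eqref{eq:weight} it is equivalent to $\pi_1\le D^{-d}e^{O(\sqrt d)}$. B2 keeps the positives inside $W$. Indeed, $\Pr(\|Z\|>\sqrt d+x)\le e^{-x^2/2}$ gives
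\begin{equation}\label{eq:leak}
\lambda\int_{W^c}r_\nu\le m\,e^{-(D-\tau-3/2)^2d/2}\le e^{-d}\qquad(\nu\in\C^+).
\end{equation}
Lemma~\ref{lem:w} in the Appendix shows that $1/2\le w\le C\sqrt d$ and $\log n^*=\Theta(d)$. Hence $H=\Theta(d\log d)$ and $e^H=(n^*)^{\Theta(\log\log n^*)}$.

\subsection{Theoretical Guarantees}

We start with the Poisson model. All propositions are proved in the Appendix.

\begin{proposition}\label{prop:nothing}
Let $K=(1-\epsilon)H$ with $\epsilon\in(0,1)$ fixed. Then $\mathrm{TV}(\bar Q,Q_\nul)\to0$, and every estimator has $\int\E_\mu\|\hat\mu-\mu\|^2d\Pi\ge(1-o(1))\tau^2d$.
\end{proposition}

\begin{proposition}\label{prop:all}
Let $K=(1+\epsilon)H$ with $\epsilon\in(0,1)$ fixed, and let $\hat\mu$ minimize $\sum_i\ell(x_i-\nu)$ over $\Gamma$. The event $\max_\Gamma S\ge(1+\epsilon/2)H$ has probability $o(1)$ under $Q_\nul$ and $1-o(1)$ under $Q_\mu$. Moreover $Q_\mu(\|\hat\mu-\mu\|^2\le16t)\to1$. If $w=O(1)$, then $\|\hat\mu-\mu\|\to0$ in $Q_\mu$-probability.
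\end{proposition}

\begin{theorem}\label{thm:stat}
Fix $\epsilon\in(0,1)$, and let $n^*$ be given by \eqref{eq:thr}.
\begin{enumerate}
\item[(a)] If $n\le(1-\epsilon)n^*$, then $\mathrm{TV}(\int P_\mu^{\otimes n}d\Pi,P_\nul^{\otimes n})\to0$. For $\mu\sim\Pi$, every estimator has mean squared error at least $(1-o(1))\tau^2d$, which is the error of $\hat\mu=0$.
\item[(b)] If $n\ge(1+\epsilon)n^*$, there is a test of $P_\nul$ against $\{P_\mu:\mu\in\C\}$ whose errors tend to zero. With probability $1-o(1)$, Algorithm~\ref{alg:grid} satisfies
\[
\|\hat\mu-\mu\|^2\le16\,w\log^2d=O(\sqrt d\log^2d).
\]
If $w=O(1)$, then $\|\hat\mu-\mu\|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n'=(1-\epsilon/2)n^*$ in (a) and $n'=(1+\epsilon/2)n^*$ in (b), and define $\lambda,m,K$ from $n'$. A sample of Poisson$(n')$ size from $P_\mu$ is a Poisson process with intensity $\lambda(\mathbf 1_W+r_\mu)$. By \eqref{eq:leak} and Lemma~\ref{lem:corr}(a), this exceeds the intensity of $Q_\mu$ by a total mass $o(1)$, so the two laws are within $o(1)$ in total variation. The same holds for $P_\nul$ and $Q_\nul$, because the Kullback--Leibler divergence of Poisson$((1-\pi_1)n')$ from Poisson$(n')$ is at most $\pi_1^2n'$, which tends to zero by Lemma~\ref{lem:w}(d).

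In (a), the Poisson sample has at least $n$ points with probability $1-o(1)$, so it can simulate a sample of size $n$. Projecting an estimator onto $\C$ does not increase its squared error and bounds it by $4\tau^2d$. So Proposition~\ref{prop:nothing} gives (a). In (b), $N\le n$ with probability $1-o(1)$, and Proposition~\ref{prop:all} applies.
\end{proof}

\begin{corollary}\label{cor:phases}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function on $\RR$.
\begin{enumerate}
\item[(i)] If $s=1+(z+o(1))\sqrt{2/d}$ with $z$ fixed, then $w=\Theta(\sqrt d)$ and
\[
m^*\sim\frac{\sqrt d\,\log d}{2\sqrt2\,(\varphi(z)+z\Phi(z))}.
\]
\item[(ii)] If $s\in(\frac12,1)$ is fixed and $\xi=1/s-1$, then $w\to s^2/(1-s)$ and
\[
m^*\sim\frac{\xi\sin(\pi\xi)}{2\sqrt\pi}\;d^{3/2}\log d\;\Big(\frac{e^{s-1}}{s}\Big)^{d/2}.
\]
\item[(iii)] If $s<\frac12$ is fixed, then $w\to\frac12$ and $m^*\sim d\log d\;(2e^{-s})^{d/2}$.
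\end{enumerate}
\end{corollary}

\begin{proof}
(i) The variable $Y/\sqrt{d/2}$ converges in law to $\N(z,1)$ and has bounded second moment. Also $|h(e^y)e^{-y}-y_+|\le1$. So $J\to\Phi(z)$, $I\sim\sqrt{d/2}\,(\varphi(z)+z\Phi(z))$ and $H\sim\frac d4\log d$.

(ii) The density $\rho$ of $Y$ satisfies
\[
\rho(0)\sim\frac{(se^{1-s})^{d/2}}{s\sqrt{\pi d}},\qquad
\frac{\rho(y)}{\rho(0)}=e^y\Big(1-\frac{2y}{sd}\Big)_+^{d/2-1}\to e^{-\xi y}.
\]
The ratio is at most $e^{-\xi_dy}$, where $\xi_d=\frac{d-2}{sd}-1\to\xi\in(0,1)$. The integrands in $I$ and $J$ are at most $\min(e^y,1+y_+)$. Dominated convergence, with two integrations by parts for $I$, gives
\[
\frac J{\rho(0)}\to\int_0^\infty\frac{x^{-\xi}}{1+x}dx=\frac\pi{\sin\pi\xi},\qquad
\frac I{\rho(0)}\to\int_0^\infty\frac{h(x)}{x^{2+\xi}}dx=\frac{\pi}{\xi(1+\xi)\sin\pi\xi}.
\]
Now use $s(1+\xi)=1$ and $H\sim\frac d2\log d$.

(iii) We have $\E e^Y=(e^s/2)^{d/2}$. Tilting by $e^Y$ gives $Z$ the law $\N(0,I_d/2)$, under which $e^Y\to0$ in probability. The bounded functions $h(x)/x^2$ and $1/(1+x)$ tend to $\frac12$ and $1$ at zero. So $2I\sim J\sim(e^s/2)^{d/2}$.
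\end{proof}

The weight $\pi_1=D^{-d}$ is case (i) with $z=0$, so $m^*\sim\frac12\sqrt{\pi d}\log d$. In case (i) the squared error in Theorem~\ref{thm:stat} is within logarithmic factors of $d/m^*$, the error of averaging $m^*$ labeled positives. In case (iii) with $n=O(n^*)$, the expected number of observations that the Bayes classifier calls positive is at most $2m\Pr(Y>0)$. This is zero for $s\le0$, and at most $d^2(2se^{1-2s})^{d/2}\to0$ for $s>0$ by Chernoff's bound. The center is nevertheless found to within $o(1)$.

\subsection{Computational Complexity}

Algorithm~\ref{alg:grid} evaluates the loss at $e^{(1+o(1))H}$ centers, while CRLM uses $n$. We now ask how many evaluations are needed when arbitrary, adaptively chosen losses are allowed.

A \emph{query} is a measurable $f:\RR^d\to[0,1]$. If $p$ is its mean under the data distribution, the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX} may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. An algorithm \emph{locates} the cluster if its error is $o(\sqrt d)$ with probability $1-o(1)$, for every $\mu\in\C$ and every valid oracle.

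For lower bounds we use the oracle that returns the background mean $P_\nul f$ whenever that answer is valid, and the true mean otherwise. A run is \emph{blind} if every answer is $P_\nul f$. A blind run coincides with a run on pure background. So an algorithm that is blind with probability $1-o(1)$, over $\mu\sim\Pi$ and its own randomness, can neither detect nor locate the cluster.

Let $U$ be uniform on $B_a$ and independent of $Z$, and put
\[
\bar p(a,b)=\Pr(\|Z+U\|\le b),\qquad q_a=|\C|/|B_a|=(\tau\sqrt d/a)^d .
\]

\begin{proposition}\label{prop:blind}
Suppose $0<a\le\sqrt d$ and
\begin{equation}\label{eq:blind}
m\,\bar p(a,b)\le\tfrac14\max\{1,\sqrt{\lambda|B_b|}\}\quad\text{for all }b>0 .
\end{equation}
For any deterministic algorithm making at most $q$ queries to $\mathrm{VSTAT}(n)$, the centers $\mu\in\C$ for which the run is not blind have volume at most $q|B_a|$.
\end{proposition}

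\begin{proposition}\label{prop:shift}
If $0<a\le\sqrt{d-1}$ and $m\ge d^8m_a$, then Algorithm~\ref{alg:shift} can be run with $|\Gamma_a|+2d$ queries to $\mathrm{VSTAT}(n)$, and $\|\hat\mu-\mu\|\le C/d$.
\end{proposition}

\begin{theorem}\label{thm:sq}
Let $1/4\le a\le\sqrt{d-1}$.
\begin{enumerate}
\item[(a)] If $m\le m_a/(16d^2)$, every algorithm making at most $q$ queries to $\mathrm{VSTAT}(n)$ is blind with probability at least $1-q/q_a$.
\item[(b)] If $m\ge d^{10}m_a$, Algorithm~\ref{alg:shift} with a suitable $\Gamma_a$ makes $O(d^{5/2}q_a)$ queries and has error $O(1/d)$. With probability $1-o(1)$ it has the same error when run on $n$ observations.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:ma}, each $b$ has $mp(a,b)\le1/(16d^2)$ or $mp(a,b)\le\sqrt{m\Lambda(b)}/(4d)$. Lemma~\ref{lem:ball}(a) gives $\bar p\le dp$, so \eqref{eq:blind} holds. Condition on the algorithm's randomness and apply Proposition~\ref{prop:blind}.

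(b) By a theorem of Rogers \cite{Rogers}, for $d\ge9$ a ball of radius $R>1$ is covered by $Cd^{5/2}R^d$ unit balls. Rescaling and projecting their centers onto $\C$ gives $\Gamma_a$, and Proposition~\ref{prop:shift} applies. The algorithm has only $(2d+1)|\Gamma_a|=e^{O(d\log d)}$ possible queries. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all their sample averages are valid answers of $\mathrm{VSTAT}(n/d^2)$. Apply Proposition~\ref{prop:shift} with $n/d^2$ in place of $n$.
\end{proof}

The tradeoff has an explicit exponent. If $s\to s_0$, define
\begin{align*}
\mathcal E_v(y)&=\sup_{\theta\ge0}\ \frac12\Big(\log(1+\theta)+\frac{v\theta}{1+\theta}-\theta y\Big),\\
\beta(v)&=\min_{y\ge1/2}\ \max\Big\{\mathcal E_v(y),\ 2\mathcal E_v(y)+\frac{1-s_0+\log y}2\Big\}.
\end{align*}

\begin{corollary}\label{cor:trade}
Suppose $s\to s_0$. Then $\beta$ is continuous and strictly increasing on $[0,1]$, and $m^*=e^{\beta(0)d+o(d)}$. If $m=e^{\beta(v)d+o(d)}$ with $0<v<1$, the least number of queries that locates the cluster is $(\tau^2/v)^{d/2+o(d)}$. A number of queries polynomial in $n$ suffices if and only if $\liminf d^{-1}\log(n/n^*)>0$.
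\end{corollary}

\begin{proof}
Cram\'er's theorem for $\sum_i(Z_i+\sqrt v)^2$ gives $p(\sqrt{vd},\sqrt{yd})=e^{-\mathcal E_v(y)d+o(d)}$. By monotonicity in $y$ this is uniform on $[\frac12,9]$. Also $\Lambda(\sqrt{yd})=e^{(1-s_0+\log y)d/2+o(d)}$. Since $\mathcal E_v(y)=0$ exactly when $y\ge1+v$, the minimum defining $\beta(v)$ is attained at some $y\le1+v$. Lemma~\ref{lem:ball}(b) therefore gives $m_{\sqrt{vd}}=e^{\beta(v)d+o(d)}$.

Let $v'<v$. Continuity follows from $0\le\mathcal E_v-\mathcal E_{v'}\le(v-v')/2$. Let $y\le1+v$ attain $\beta(v)$. If $y<1+v$, then $\mathcal E_{v'}(y)<\mathcal E_v(y)$, because $\mathcal E_{v'}(y)$ is either zero or attained at a positive $\theta$. So $\beta(v')<\beta(v)$. If $y=1+v$, the same follows by using $1+v'$ in the definition of $\beta(v')$.

For $y\le1$ we have $\mathcal E_0(y)=(y-1-\log y)/2$. Hence $\beta(0)=(s_0-1-\log s_0)/2$ for $s_0\ge\frac12$ and $\beta(0)=(\log2-s_0)/2$ otherwise. These are the exponents in Corollary~\ref{cor:phases}. They extend to every convergent sequence $s$, since $m^*=e^{o(d)}/J$ and $J\le1$ increases with $s$. The remaining claims follow from Theorem~\ref{thm:sq} with $a^2=(v\pm\eta)d$ and with $a^2=\eta d$, for small fixed $\eta>0$.
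\end{proof}

Since $n^*>\tau^d$, the range $v<1$ covers every polynomial budget of at least $n^*$ queries. For $n\ge(n^*)^{1+\epsilon}$, Algorithm~\ref{alg:shift} also runs in time $n^{O(1)}$: take $a^2=\eta d$ with $\eta$ small, and let $\Gamma_a$ be a cubic grid projected onto $\C$.

Near the threshold we can also allow for a feature of CRLM that queries do not capture, namely starting from a data point that is a true positive.

\begin{theorem}\label{thm:near}
Fix $C_1>0$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\le d^{C_1}n^*$, every algorithm making at most $e^{(1-\epsilon)H}$ queries to $\mathrm{VSTAT}(n)$ is blind with probability $1-o(1)$. This holds even if it is first given $k=d^{o(1)}$ independent points from $\N(\mu,I_d)$.
\item[(b)] If $n\ge d^{11}n^*$, then $e^{(1+o(1))H}$ queries locate the cluster.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $a^2=64t$, so that $\log q_a=(1-o(1))H$. Let $U,U'$ be independent and uniform on $B_a$. Then $\Pr(\|U-U'\|^2<16t)\le2^{-d}$. Since $t=o(d)$, Lemma~\ref{lem:corr}(b) gives $\E\chi(U,U')\le o(1)+2^{1-d}Me^t=o(1)$. By Cauchy--Schwarz,
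\[
m\bar p(a,b)=\lambda\int_{B_b}\E r_U\le\lambda\int(r-g)+\sqrt{\lambda|B_b|}\,\sqrt{\E\chi(U,U')} .
\]
The first term is $o(1)$ by Lemma~\ref{lem:corr}(a), so \eqref{eq:blind} holds and Proposition~\ref{prop:blind} applies.

Now let $\bar y$ be the mean of the $k$ given points. Their residuals are independent of $(\mu,\bar y)$, so we may fix them together with the algorithm's randomness. For each $\bar y$, the centers with a run that is not blind have volume at most $q|B_a|$, where $q=e^{(1-\epsilon)H}$. The density of $(\mu,\bar y)$ is at most $(k/2\pi)^{d/2}/|\C|$, and $\|\bar y\|\le3\tau\sqrt d$ with probability $1-o(1)$. Since $|B_a|\le(2\pi ea^2/d)^{d/2}$, the run fails to be blind with probability at most
\[
o(1)+q\,(9eka^2/d)^{d/2}=o(1)+q\,e^{-(1-o(1))H}=o(1).
\]

(b) Apply Theorem~\ref{thm:sq}(b) with $a=\sqrt w/2$, using Lemma~\ref{lem:ball}(d).
\end{proof}

Statistics of several points at once, such as the histogram of pairwise distances used in \cite{LB}, meet a similar obstruction. The next statement is a low-degree bound in the sense of \cite{KWB}.

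\begin{proposition}\label{prop:ustat}
Let $n\le d^{C_1}n^*$. Let $X\in L^2(Q_\nul)$ be a sum of $U$-statistics of order at most $H/(2t)$, an order which is at least $c\sqrt d/\log d$. Then $|\E_{\bar Q}X-\E_\nul X|\le o(1)\sqrt{\mathrm{Var}_\nul X}$.
\end{proposition}

\section{Conclusion and Future Work}

A Gaussian cluster can be located long after its points have ceased to be recognizable. This becomes possible when the information $mI$ reaches the entropy $\frac d2\log(d/w)$, and robust loss minimization attains that threshold. For statistical query algorithms, the cost of approaching it is the number of balls needed to cover the possible centers, at the coarsest resolution where the cluster is still visible.

Our computational lower bounds concern statistical queries and low-order $U$-statistics, and do not exclude every polynomial time algorithm. The results are asymptotic, the proofs lose relative terms of order $\log\log d/\log d$, and we report no experiments. Unknown weights and variances, and several submerged clusters, are left for future work.

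\appendix
\section{Proofs}

We use the following elementary inequalities for $x>0$:
\begin{gather}
\max\Big\{\frac{x^2}{2(1+x)},\,x(\log x-1)\Big\}\le h(x)\le x\log(1+x)\le\frac{x^2}{1+x}\big(2+(\log x)_+\big),\label{eq:h}\\
\max\{\log^2(1+x),\ x-\log(1+x)\}\le\frac{x^2}{1+x}.\label{eq:log}
\end{gather}
The exponential formula for Poisson processes gives
\begin{gather}
\E_\mu e^{S(\nu)}=\E_\nul e^{S(\mu)+S(\nu)}=\exp\Big(\lambda\int_Wg_\mu g_\nu\Big)\le e^{\chi(\mu,\nu)},\label{eq:second}\\
\E_\mu e^{(S(\nu)-S(\mu))/2}=\exp\Big(-\frac\lambda2\int_W\big(\sqrt{1+g_\mu}-\sqrt{1+g_\nu}\big)^2\Big).\label{eq:hell}
\end{gather}
Let $\bar F(y)=\Pr(Y>y)$. Then
\begin{equation}\label{eq:J}
\tfrac12\bar F(0)\le J\le\E\min(1,e^Y)=\int_{-\infty}^0e^y\bar F(y)\,dy .
\end{equation}

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item[(a)] $1/2\le w\le C\sqrt d$.
\item[(b)] $\bar F(y)\le6Je^{-y/(11w)}$ for $y\ge0$.
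\item[(c)] If $w>13$, then $\bar F(w/7)\ge J/6$.
\item[(d)] $\pi_1m^*\to0$, $1/J\le e^{Cd}$ and $D^de^{-C\sqrt d}\le n^*\le e^{Cd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:h}, $J/2\le I\le2J+\E Y_+$. If $s\le0$, then $Y\le0$ and (a)--(c) follow.

Otherwise choose $\theta>0$ with $\bar F(\theta)=\bar F(0)/e$. We have $\bar F(y)=F_d(sd-2y)$, where the $\chi^2_d$ distribution function $F_d$ is log-concave. Hence $\bar F(y)\le\bar F(0)e^{-y/\theta}$ for all $y\notin(0,\theta)$. With \eqref{eq:J}, this gives $\bar F(y)\le2eJe^{-y/\theta}$ for all $y\ge0$. Thus $\E Y_+\le2e\theta J$ and $w\le2+2e\theta$.

If $\theta\le2$, then $w<13$ and $\theta\le4w$. If $\theta>2$, then $w\le7\theta$, and \eqref{eq:J} gives $J\le\bar F(0)\int_{-\infty}^0e^{y/2}dy=2e\bar F(\theta)$. This proves (c). In this case also $I\ge(\theta-1)\bar F(\theta)\ge\theta J/(4e)$. So $\theta\le11w$ in both cases, which proves (b).

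By log-concavity, $F_d(x-2y)/F_d(x)$ is nondecreasing in $x$ for $y\ge0$. With B1 and $F_d(d)\ge\frac12$, we obtain $\bar F(y)/\bar F(0)\le2F_d(d+C_0\sqrt d-2y)$. By Chebyshev's inequality this is below $1/e$ for $y=C\sqrt d$. So $\theta\le C\sqrt d$, which proves (a).

For (d), $F_d(d)\ge\frac12$ gives $J\ge\frac14\min(1,e^{(s-1)d/2})$. Since $m^*\le2H/J$, \eqref{eq:weight} and B1 give $\pi_1m^*\le D^{-d}e^{C\sqrt d}$. By (a), $m^*\ge1/J\ge1$, so $n^*\ge1/\pi_1\ge D^de^{-C\sqrt d}$. By B2, $1/J\le m^*\le e^{Cd}$. Since $J\le e^{sd/2}$, this forces $s\ge-C$, and then $n^*\le e^{Cd}$ by \eqref{eq:weight}.
\end{proof}

\begin{lemma}\label{lem:corr}
Suppose $n\le d^{C_1}n^*$, so that $M\le d^{C_1+2}$.
\begin{enumerate}
\item[(a)] $\lambda\int_{\{r>e^t\}}r\,(1+\log(1+r))\to0$.
\item[(b)] $\chi(\mu,\nu)\le2Me^{t-\|\mu-\nu\|^2/8}$ for all $\mu,\nu\in\RR^d$. In particular, $\chi(\mu,\nu)\le2Me^{-t}=o(1)$ when $\|\mu-\nu\|^2\ge16t$.
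\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:w}(b), the expression is at most
\[
m\,\E[(2+Y)\mathbf 1\{Y>t\}]\le6M(2+t+11w)\,e^{-(\log^2d)/11}\to0 .
\]
(b) Let $f(x)=x^2/(1+x)$. Then $\min(x,e^t)^2\le2e^tf(x)$, and $f(\zeta x)\le\zeta f(x)$ for $0\le\zeta\le1$. Moreover $\sqrt{r_\mu r_\nu}=\zeta\,r_{(\mu+\nu)/2}$ with $\zeta=e^{-\|\mu-\nu\|^2/8}$. Therefore
\[
g_\mu g_\nu\le\min(\sqrt{r_\mu r_\nu},e^t)^2\le2e^t\zeta f(r_{(\mu+\nu)/2}).
\]
Multiply by $\lambda$ and integrate.
\end{proof}

Let $\gamma=\lambda r^2/(M(1+r))$, a rotation invariant probability density. It is the $\N(0,I_d)$ density times a decreasing function of $\|x\|$. It is also the $\N(0,I_d/2)$ density times an increasing function of $\|x\|$. So under $\gamma$ the radius lies stochastically between the radii of these two Gaussians. For every unit vector $e$, it follows that
\begin{equation}\label{eq:gamma}
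\int|\langle x,e\rangle|\,\gamma\le1,\qquad\int_{\{\langle x,e\rangle\le-1\}}\gamma\ge\Phi(-\sqrt2).
\end{equation}

\begin{lemma}\label{lem:score}
Suppose $K/H$ is a constant in $(0,2]$. Then $S(\nu)/K\to1$ in $Q_\mu$-probability, uniformly over $\mu\in\C$ and $\|\nu-\mu\|\le\delta$.
\end{lemma}

\begin{proof}
We have $\E_\mu S(\nu)=\lambda\int_W[(1+g_\mu)\psi_\nu-g_\nu]$. The integrand is at most $h(g_\mu)\le h(r_\mu)$, so the mean is at most $K$. Since $\psi\le\min(g,t+1)$, \eqref{eq:leak} shows that extending the integral to $\RR^d$ changes it by $o(1)$. Also $\int(\psi_\nu-g_\nu)$ does not depend on $\nu$. Thus
\[
\E_\mu S(\nu)=\lambda\int h(g)-\lambda\int g_\mu(\psi_\mu-\psi_\nu)+o(1).
\]
The first term is $K-o(1)$ by Lemma~\ref{lem:corr}(a). The function $y\mapsto\log(1+e^{\min(y,t)})$ is nondecreasing, with slope at most $e^{y_0}/(1+e^{y_0})$ on $(-\infty,y_0]$. Hence
\[
\psi_\mu-\psi_\nu\le\frac{r_\mu}{1+r_\mu}\Big|\log\frac{r_\nu}{r_\mu}\Big|,\qquad
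\log\frac{r_\nu}{r_\mu}=\langle x-\mu,\nu-\mu\rangle-\frac{\|\nu-\mu\|^2}2 .
\]
By \eqref{eq:gamma}, $\lambda\int g_\mu(\psi_\mu-\psi_\nu)\le M(\delta+\delta^2/2)=o(wM)$. So the mean is $(1-o(1))K$.

The variance is $\lambda\int_W(1+g_\mu)\psi_\nu^2$. By \eqref{eq:log}, $\lambda\int\psi^2\le M$ and
\[
\lambda\int_Wg_\mu\psi_\nu=\E_\mu S(\nu)+\lambda\int_W(g_\nu-\psi_\nu)\le K+M .
\]
So the variance is at most $M+(t+1)(K+M)$. This is $o(K^2)$, because $M\le2K$ and $t=o(K)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nothing}]
Let $L_\mu=e^{S(\mu)}\mathbf 1\{S(\mu)\le(1-\epsilon/2)H\}$. By Lemma~\ref{lem:score}, $\E_\nul L_\mu=1-o(1)$. If $\|\mu-\nu\|^2\ge16t$, then $\E_\nul L_\mu L_\nu\le1+o(1)$ by \eqref{eq:second} and Lemma~\ref{lem:corr}(b). The other pairs satisfy $\E_\nul L_\mu L_\nu\le e^{(1-\epsilon/2)H}$, and
\begin{equation}\label{eq:close}
\Pi^{\otimes2}(\|\mu-\nu\|^2<16t)\le\Big(\frac{16t}{\tau^2d}\Big)^{d/2}=e^{-(1-o(1))H}.
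\end{equation}
So $\int L_\mu d\Pi\to1$ in $L^2(Q_\nul)$. This variable differs from $d\bar Q/dQ_\nul$ by $o(1)$ in $L^1$, which proves the first claim.

Let $V=\int\mu L_\mu\,d\Pi$. The same division into pairs gives
\[
\E_\nul\|V\|^2\le(1+o(1))\iint|\langle\mu,\nu\rangle|\,d\Pi\,d\Pi+o(d)=o(d).
\]
We may assume $\hat\mu\in\C$. Then
\[
\int\E_\mu\langle\hat\mu,\mu\rangle\,d\Pi=\E_\nul\langle\hat\mu,V\rangle+o(d)\le\tau\sqrt d\;\E_\nul\|V\|+o(d)=o(d).
\]
Since $\int\|\mu\|^2d\Pi\sim\tau^2d$, expanding $\|\hat\mu-\mu\|^2$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:all}]
Some $\nu_0\in\Gamma$ is within $\delta$ of $\mu$. By comparing volumes, a ball of radius $R\ge\delta$ contains at most $(5R/\delta)^d$ grid points. So $\Gamma$ has at most $e^{(1+o(1))H}$ points. By \eqref{eq:leak}, $\lambda\int_Wg_\nu$ varies by at most $e^{-d}$ over $\Gamma$. Hence, by Lemma~\ref{lem:score},
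\begin{equation}\label{eq:hat}
S(\hat\mu)\ge S(\nu_0)-e^{-d}=(1+o_P(1))K\quad\text{under }Q_\mu .
\end{equation}
If $\|\nu-\mu\|^2\ge16t$, then \eqref{eq:second}, Lemma~\ref{lem:corr}(b) and Markov's inequality give
\[
Q_\mu\big(S(\nu)\ge(1+\epsilon/2)H\big)\le2e^{-(1+\epsilon/2)H}.
\]
Under $Q_\nul$ this bound holds for every $\nu$. A union bound over $\Gamma$ proves all claims but the last.

Suppose $w=O(1)$, fix $\eta>0$, and let $\|\nu-\mu\|\ge\eta$. At points $x\in W$ with $r_\mu\le e^t$ and $\langle x-\mu,\nu-\mu\rangle\le-\|\nu-\mu\|$, we have $g_\nu\le e^{-\eta}g_\mu$, and so
\[
\big(\sqrt{1+g_\mu}-\sqrt{1+g_\nu}\big)^2\ge\frac{(1-e^{-\eta})^2}4\,\frac{r_\mu^2}{1+r_\mu}.
\]
By \eqref{eq:gamma}, \eqref{eq:leak}, Lemma~\ref{lem:corr}(a) and $M=K/w$, the right side of \eqref{eq:hell} is at most $e^{-c_\eta K}$ for a constant $c_\eta>0$. Thus $Q_\mu(S(\nu)\ge S(\mu)-c_\eta K)\le e^{-c_\eta K/2}$. At most $(20\log^{3/2}d)^d=e^{o(K)}$ grid points lie within $4\sqrt t$ of $\mu$. By \eqref{eq:hat} and Lemma~\ref{lem:score}, $S(\hat\mu)\ge S(\mu)-o_P(K)$. A union bound gives $\|\hat\mu-\mu\|<\eta$ with probability $1-o(1)$.
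\end{proof}

For the query bounds, recall that a convolution of radial nonincreasing functions is radial and nonincreasing. In particular $p(x,b)$ is nonincreasing in $x\ge0$.

\begin{lemma}\label{lem:ball}
Let $0<a\le\sqrt{d-1}$.
\begin{enumerate}
\item[(a)] $\bar p(a,b)\le d\,p(a,b)$ for all $b$.
\item[(b)] Restricting $b$ in \eqref{eq:ma} to $[\sqrt{d/2},3\sqrt d]$ increases the infimum by a factor of at most $4$.
\item[(c)] If $b_0^2\ge d/2$, $b^2=b_0^2+2$ and $0\le x\le2\tau\sqrt d$, then $|B_b|\le e^2|B_{b_0}|$ and $p(x,b)\le Cp(x,b_0)$.
\item[(d)] $m_{\sqrt w/2}\le d\,m^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{eq:cosh}
p(x,b)=b^de^{-x^2/2}\int_{B_1}\phi(bz)\cosh(xbz_1)\,dz .
\end{equation}
(a) By \eqref{eq:cosh}, $x^{d-1}p(x,b)$ increases on $[0,\sqrt{d-1}]$. Now use $\bar p(a,b)=da^{-d}\int_0^ax^{d-1}p(x,b)\,dx$.

(b) By \eqref{eq:cosh}, $p(a,b)b^{-d}e^{b^2/2}$ increases in $b$. So $p(a,b)^2/b^d$ increases for $b^2\le d/2$, and both terms in \eqref{eq:ma} decrease there. Also $p(a,3\sqrt d)\ge\frac12$, so the maximum at $3\sqrt d$ is at most four times the maximum at any larger $b$.

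(c) We have $(b/b_0)^d\le e^2$ and $b-b_0\le\sqrt{2/d}$. By \eqref{eq:cosh}, $p(x,b)\le(b/b_0)^de^{x(b-b_0)}p(x,b_0)$.

(d) Let $a=\sqrt w/2$. If $b^2=sd-2y>0$, then $p(0,b)=\bar F(y)$. Since $r\ge e^y$ on $B_b$, also $\Lambda(b)\le e^{-y}\bar F(y)$. Hence $e^y\bar F(y)\le1/m_0$ for all $y\le0$. Splitting the integral in \eqref{eq:J} at $\log(J/2)$ gives $J\le J/2+\log(2/J)/m_0$. So $m_0\le Cd/J$ by Lemma~\ref{lem:w}(d).

If $w\le13$, then \eqref{eq:cosh} gives $m_a\le e^{a^2}m_0\le Cd/J$. If $w>13$, take $b^2=sd$. Then $\Lambda(b)\le2J$, and by Lemma~\ref{lem:w}(c),
\[
p(a,b)\ge\Pr(Z_1\le0,\ \|Z\|^2\le sd-a^2)=\tfrac12\bar F(w/8)\ge J/12 .
\]
So $m_a\le288/J$. In both cases $m_a\le Cd/J=Cdw\,m^*/H\le d\,m^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blind}]
Fix a query $f$, and call $\mu\in\C$ \emph{exposed} if $p=P_\nul f$ is not a valid answer under $P_\mu$. A run is blind unless $\mu$ is exposed by one of the at most $q$ queries made when every answer is the background mean. So it suffices to show that the exposed set has volume at most $|B_a|$.

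Replacing $f$ by $1-f$, we may assume $p\le\frac12$. Let $p'=P_\mu f$. The answer $p$ is valid whenever
\[
n|p'-p|\le\tfrac12\max\{1,\sqrt{np}\}.
\]
This is clear if $np\le4$. Otherwise the condition gives $|p'-p|\le p/4$, and so $p'(1-p')\ge p/4$.

We have $n(p'-p)=m\int f\phi_\mu-mp$. Taking $b=D\sqrt d$ in \eqref{eq:blind} gives $m\le\frac12\sqrt n$, so $mp\le\frac12\sqrt{np}$. Thus an exposed $\mu$ has $m\int f\phi_\mu>\frac12\max\{1,\sqrt{np}\}$. Choose $b$ with $|B_b|=\int_Wf$, so that $\lambda|B_b|\le np$. By \eqref{eq:leak}, every exposed $\mu$ satisfies
\begin{equation}\label{eq:exposed}
m\int_Wf\phi_\mu>\tfrac14\max\{1,\sqrt{\lambda|B_b|}\}.
\end{equation}

Suppose the exposed set contains a set $\mathcal A$ of volume $|B_a|$. Riesz's inequality \cite[Theorem~3.7]{LL} states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when the nonnegative functions $f_i$ are replaced by their symmetric decreasing rearrangements $f_i^*$. Hence
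\[
\int_{\mathcal A}\int_Wf\phi_\mu\,dx\,d\mu\le\int(f\mathbf 1_W)^*\,(\phi*\mathbf 1_{B_a})\le\int_{B_b}\phi*\mathbf 1_{B_a}=|B_a|\,\bar p(a,b).
\]
The second inequality holds because $(f\mathbf 1_W)^*\le1$ has integral $|B_b|$, and $\phi*\mathbf 1_{B_a}$ is radial and nonincreasing. Averaging \eqref{eq:exposed} over $\mathcal A$ now contradicts \eqref{eq:blind}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
For $\nu\in\C$, let $X=\mu-\nu+Z$ and $\alpha(\nu)=\E u(X)$. The function $u$ is Lipschitz, with $\nabla u=-x(1-u)\mathbf 1_{B_b}$ almost everywhere. Stein's identity $\E[Zu(X)]=\E\nabla u(X)$ therefore gives
\begin{equation}\label{eq:stein}
\E[X\mathbf 1\{\|X\|\le b\}]=\alpha(\nu)\,(\mu-\nu).
\end{equation}
By B2 the ball $\nu+B_b$ lies in $W$. So the negatives contribute nothing to the population value of the mean shift numerator, and the population value of $nA(\nu)$ is $m\alpha(\nu)$.

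The algorithm queries $u_\nu$ for each $\nu\in\Gamma_a$. It then queries the positive and negative parts of the $d$ coordinates of $b^{-1}(x-\hat\nu)\mathbf 1\{\|x-\hat\nu\|\le b\}$. Since $u\ge1-e^{-1}$ on $B_{b_0}$, Lemma~\ref{lem:ball}(c) gives
\[
\alpha(\nu)\ge\tfrac12\,p(\|\nu-\mu\|,b_0)\ge c\,p(\|\nu-\mu\|,b).
\]
Put $\Delta=\max\{1,\sqrt{\lambda|B_b|}\}$. A query $f$ supported in $\nu+B_b$ has $nP_\mu f\le\Delta^2+Cm\alpha(\nu)$. So $n$ times the error of its answer is at most $\Delta+C\sqrt{m\alpha(\nu)}$.

Let $\nu_0\in\Gamma_a$ be within $a$ of $\mu$. By Lemma~\ref{lem:ball}(b) and $m\ge d^8m_a$,
\[
mp(a,b_0)\ge\max\big\{d^8/4,\ \tfrac12d^4\sqrt{\lambda|B_{b_0}|}\big\}.
\]
Hence $m\alpha(\nu_0)\ge cd^4\Delta$. The error bound at $\nu_0$ gives $nA(\hat\nu)\ge nA(\nu_0)\ge cd^4\Delta$, and the error bound at $\hat\nu$ then gives $m\alpha(\hat\nu)\ge cd^4\Delta$. So for every query at $\hat\nu$, $n$ times the error is $O(d^{-2})\,m\alpha(\hat\nu)$. By \eqref{eq:stein},
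\[
\hat\mu-\hat\nu=\frac{\mu-\hat\nu+O(b\sqrt d\,d^{-2})}{1+O(d^{-2})}.
\]
Since $b$ and $\|\mu-\hat\nu\|$ are $O(\sqrt d)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ustat}]
Let $\partial_xX$ be the change in $X$ when a point is added at $x$, and put $T_jX=\E_\nul\partial_{x_1}\cdots\partial_{x_j}X$. The Fock space representation \cite{LP} states that
\[
\mathrm{Cov}_\nul(X,X')=\sum_{j\ge1}\frac{\lambda^j}{j!}\int_{W^j}T_jX\,T_jX'\qquad\text{for }X,X'\in L^2(Q_\nul).
\]
Take $X'=d\bar Q/dQ_\nul$, for which $T_jX'=\int g_\mu^{\otimes j}d\Pi$. Since $T_jX=0$ for $j>H/(2t)$, Cauchy--Schwarz gives
\[
|\E_{\bar Q}X-\E_\nul X|^2\le\mathrm{Var}_\nul(X)\iint\sum_{1\le j\le H/(2t)}\frac{\chi(\mu,\nu)^j}{j!}\,d\Pi\,d\Pi .
\]
By Lemma~\ref{lem:corr}(b), the pairs with $\|\mu-\nu\|^2\ge16t$ contribute $o(1)$ to the integral. The other pairs have $\chi\le e^{(1+o(1))t}$, so by \eqref{eq:close} they contribute at most $e^{-(1/2-o(1))H}$.
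\end{proof}

\end{document}
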